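# Learning Propositional Horn Sentences With Hints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin proved that positive acyclic propositional Horn sentences can be learned in polynomial time from equivalence queries and requests for hints, asking only about "meaningful" clauses. We give a proof that consists of one loop invariant and needs no lemmas. The learner copies a whole derivation of each counterexample from the teacher and draws no inferences from its own hypothesis. Acyclicity is not needed, and one further instruction gives the incremental version of the theorem.

## 1 Introduction

The main result of Angluin [1, Theorem 6] is a polynomial time algorithm for learning a positive acyclic Horn sentence from equivalence queries and requests for hints. Given a counterexample, her algorithm searches for a clause of the target that the hypothesis lacks. Most of the proof shows that this search is correct, stays among meaningful clauses, and terminates.

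We omit the search. Our learner carries out forward chaining in the *target* sentence by means of queries and writes down every clause used, whether or not it has seen that clause before. The clauses written down imply the counterexample, so at least one of them is new.

The whole proof is in Section 4.1. Section 5 derives the incremental theorem [1, Theorem 9]. Since Angluin states her main theorem for a particular procedure, *HL*, Appendix A also gives a short proof for that procedure. Related algorithms, including Angluin's sequel [3], are discussed in Section 7. None of the proofs relies on a cited result.

## 2 Preliminaries

The setting in this section and the next is that of [1].

### 2.1 Propositional Horn sentences

Fix a set $V$ of $n$ variables. For $A\subseteq V$ and $z\in V$, the *clause* $(A\to z)$ asserts that the *consequent* $z$ is true whenever all the *antecedents* in $A$ are true. A *positive Horn sentence* is a set of such clauses, read as their conjunction. Its *size* counts the occurrences of variables in it. We write $\vdash$ for logical implication.

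We identify a set $T\subseteq V$ with the assignment that makes exactly its members true. Thus $T$ falsifies $(A\to z)$ just when $A\subseteq T$ and $z\notin T$.

The *graph* of a sentence has an edge from each antecedent of each clause to the consequent of that clause. The sentence is *acyclic* if this graph has no directed cycle.

### 2.2 Meaning structures

A *meaning structure* for a sentence $\phi_*$ is a family $M$ of subsets of $V$ with two properties.

- **(M1)** Every subset of a member of $M$ is in $M$.
- **(M2)** If $T\in M$, $B\subseteq T$ and $\phi_*\vdash(B\to x)$, then $T\cup\{x\}\in M$.

A clause $(A\to z)$ is *meaningful* if $A\in M$. Two sentences are *$M$-equivalent* if they imply the same meaningful clauses. Horn clauses with no consequent can be ignored here: the all-true assignment shows that no positive sentence implies one.

## 3 Formalization of the learning problem

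A teacher holds a positive Horn sentence $\phi_*$ with $r$ clauses, and a meaning structure $M$ for it. The learner knows only $V$ and must find a sentence $M$-equivalent to $\phi_*$. Call $(T\to x)$ *immediate* if $\phi_*$ contains a clause $(P\to x)$ with $P\subseteq T$.

**$M$-equivalence queries.** The learner submits a positive Horn sentence $\phi$. The teacher says *yes* if it is $M$-equivalent to $\phi_*$. Otherwise the teacher supplies a *counterexample*, a meaningful clause implied by exactly one of $\phi$ and $\phi_*$.

**Requests for hints.** The learner submits a clause. For a meaningful clause, the teacher says *one step* if it is immediate, says *no* if $\phi_*$ does not imply it, and otherwise names an intermediate variable in a derivation of it. For any other clause, the reply is arbitrary.

The teacher may choose adversarially among the legal replies. Outside Appendix A we need only one fact about requests for hints: *when $T\in M$, one request decides whether $(T\to x)$ is immediate.*

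## 4 The learning algorithm

### 4.1 The learning algorithm *Copy*

Each test of immediacy below is a request for a hint.

**The procedure *Copy***

1. Set $\phi=\emptyset$.
2. Submit $\phi$ to an $M$-equivalence query. On *yes*, return $\phi$. On a counterexample $(A\to z)$, set $T=A$.
3. While there is an $x\notin T$ such that $(T\to x)$ is immediate:
   - (a) Set $B=T$. For each $b\in T$ in turn, delete $b$ from $B$ if $(B-\{b\}\to x)$ is immediate.
   - (b) Put $(B\to x)$ into $\phi$, and put $x$ into $T$.
4. Go to step 2.

A *round* is the processing of one counterexample.

**Theorem 1** *For every positive Horn sentence $\phi_*$, acyclic or not, and every meaning structure $M$ for it, Copy returns a positive Horn sentence $M$-equivalent to $\phi_*$ in time polynomial in $n$ and the size of $\phi_*$. It makes at most $r+1$ $M$-equivalence queries and at most $rn^2$ requests for hints. Every request is for a meaningful clause.*

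We show that step 3 maintains the invariant

$$\phi\subseteq\phi_*,\qquad T\in M,\qquad \phi\vdash(A\to t)\ \text{ for all } t\in T. \tag{I}$$

The first part holds after step 1, and step 2 establishes the other two. While (I) holds, each request has its antecedents in $T$, so by (M1) it is meaningful and is answered correctly. After (a) the clause $(B\to x)$ is still immediate, so $\phi_*$ contains some $(P\to x)$ with $P\subseteq B$. In fact $P=B$, since any $b\in B-P$ would have been deleted in its turn. Thus (b) adds to $\phi$ a clause of $\phi_*$ whose antecedents lie in $T$, and adds its consequent to $T$. This preserves all three parts of (I), the second by (M2).

Since $\phi\subseteq\phi_*$, each counterexample $(A\to z)$ is implied by $\phi_*$ and not by the hypothesis submitted. When step 3 ends, no clause of $\phi_*$ has its antecedents in $T$ and its consequent outside $T$. So $T$ satisfies $\phi_*$, and as $A\subseteq T$, we have $z\in T$. By (I), $\phi$ now implies the counterexample. Hence every round adds a new clause of $\phi_*$, and the teacher says *yes* after at most $r$ rounds.

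A pass through step 3 uses at most $n-|T|$ requests to look for $x$ and $|T|$ requests to find $B$. Each pass enlarges $T$ or ends the round, and nothing is asked once $T=V$. So a round uses at most $n^2$ requests and polynomial time. Q.E.D.

### 4.2 Example of *Copy*

Let every clause be meaningful, and let

$$\phi_*=\{(u\to v),\ (v\to a),\ (v\to b),\ (a\to b),\ (b\to a)\}.$$

Up to renaming, this is the sentence of [1, Section 5.4]. On the counterexample $(u\to a)$, the teacher can keep Angluin's procedure running forever by alternating the hints $b$ and $a$.

On the same counterexample, *Copy* starts from $T=\{u\}$. Trying variables in the order $u,v,a,b$, it records $(u\to v)$, $(v\to a)$ and $(a\to b)$. The only counterexample left is $(b\to a)$, which the second round records. The third equivalence query is answered *yes*.

## 5 Improvements to *Copy*

### 5.1 Incremental learning

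Now suppose the learner starts from a positive Horn sentence $\phi_0$ that may contain errors. We use Angluin's measure of distance from the target. A clause is *incorrect* if it is meaningful and $\phi_*$ does not imply it. Let $i(\phi)$ count the incorrect clauses of $\phi$, and let $c(\phi)$ be the set of its other clauses. Let $m(\phi)$ count the meaningful clauses of $\phi_*$ that $c(\phi)$ does not imply. The distance is $d(\phi)=i(\phi)+m(\phi)$.

**The procedure *ICopy*$(\phi_0)$**

Run *Copy* starting from $\phi=\phi_0$. At the end of each round, delete from $\phi$ every clause that $T$ falsifies.

**Theorem 2** *For all positive Horn sentences $\phi_0$ and $\phi_*$, ICopy returns a positive Horn sentence $M$-equivalent to $\phi_*$ after at most $d(\phi_0)+1$ $M$-equivalence queries. Its time is polynomial in $n$ and the sizes of $\phi_0$ and $\phi_*$. Every request for a hint is for a meaningful clause.*

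Let $\psi$ be the set of clauses that step 3 produces in one round. That step never reads $\phi$, so the argument for (I) applies with $\psi$ in place of $\phi$. All requests are meaningful, $\psi$ consists of meaningful clauses of $\phi_*$, and $\psi\vdash(A\to t)$ for all $t\in T$. The final $T$ is in $M$ and satisfies $\phi_*$. It follows that every deleted clause is incorrect and no added clause is, so neither $i$ nor $m$ increases.

If $z\in T$, then $\psi$ implies the counterexample. Hence $\phi_*$ does too, and the old $\phi$ does not. Some clause of $\psi$ was therefore not implied by the old $c(\phi)$. It now belongs to $c(\phi)$, so $m$ decreases.

If $z\notin T$, then $T$ falsifies the counterexample. Hence $\phi_*$ does not imply it, and the old $\phi$ does. So $T$ falsifies a clause of the old $\phi$, and $i$ decreases.

There are thus at most $d(\phi_0)$ rounds, and $d(\phi_0)$ is at most $r$ plus the number of clauses of $\phi_0$. Each round takes polynomial time, since $\phi\subseteq\phi_0\cup\phi_*$. Q.E.D.

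### 5.2 Fewer requests for hints

*Copy* may pay for the same clause in several rounds, so its bound of $rn^2$ requests is weaker than the $O(rn)$ attainable by *HL*. The factor $n$ is recovered by letting *Copy* use the clauses it already has.

To *forward chain* a set $T$ with $\phi$ is to repeat the following until $T$ satisfies $\phi$: choose a clause of $\phi$ that $T$ falsifies, and put its consequent into $T$. Do this before each search for $x$ in step 3. It costs no queries and preserves (I). Every clause then found is new, because $T$ falsifies it and satisfies $\phi$. The whole run has at most $r$ successful passes and at most $r$ unsuccessful ones, and so makes at most $2rn$ requests.

## 6 Appendix A: The original procedure *HL*

Here we need the definition of a hint. A *derivation-DAG* for $(B\to y)$ is an acyclic directed graph on variables in which every node has a path to $y$. Each node is either a source belonging to $B$, or the consequent of a clause of $\phi_*$ whose antecedents are exactly its in-neighbors. A *hint* is a node $x\notin B\cup\{y\}$ of such a graph.

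Induction along the DAG gives $\phi_*\vdash(B\to x)$. Every edge of the DAG is an edge of the graph of $\phi_*$, so that graph has a nonempty path from $x$ to $y$.

**The procedure *HL*, with its subprocedures written in line**

1. Set $\phi=\emptyset$.
2. Submit $\phi$ to an $M$-equivalence query. On *yes*, return $\phi$. On a counterexample $(A\to z)$, set $B=A$ and $y=z$.
3. While the request for $(B\to y)$ returns a hint $x$: put $x$ into $B$ if forward chaining from $B$ with $\phi$ would reach $x$, and otherwise set $y=x$.
4. Delete members of $B$, one at a time, as long as this can be done with the reply for $(B\to y)$ remaining *one step*. Put $(B\to y)$ into $\phi$ and go to step 2.

**Theorem 3** *If $\phi_*$ is positive and acyclic, HL returns a positive Horn sentence $M$-equivalent to $\phi_*$ in time polynomial in $n$ and the size of $\phi_*$. Every request for a hint is for a meaningful clause.*

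Suppose $\phi\subseteq\phi_*$ at the start of a round, so that $(A\to z)$ is implied by $\phi_*$ and not by $\phi$. Let $T$ be the result of forward chaining from $A$ with $\phi$. Any superset of $A$ that satisfies $\phi$ must contain each variable added, so $T$ is the least such superset. Hence $z\notin T$, and forward chaining from any set between $A$ and $T$ also gives $T$. By (M2), $T\in M$.

Step 3 therefore maintains

$$A\subseteq B\subseteq T,\qquad y\notin T,\qquad \phi_*\vdash(B\to y),$$

because a hint in $T$ joins $B$ and a hint outside $T$ replaces $y$. So its requests are meaningful and none is answered *no*. Each hint enlarges $B$ or moves $y$ backward in an acyclic graph, so the reply is *one step* after at most $2n$ hints.

Step 4 asks only about subsets of $T$. It ends with an immediate clause from which no antecedent can be dropped, and such a clause belongs to $\phi_*$. It is new to $\phi$, since $T$ falsifies it. Thus $\phi\subseteq\phi_*$ persists, and there are at most $r$ rounds, each taking polynomial time. Q.E.D.

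## 7 Comments

The proof of the main theorem in [1] uses three subprocedures, four lemmas, derivation-DAGs, and a termination argument based on acyclicity. The incremental theorem takes another subprocedure and two more lemmas. *Copy* has one loop that grows a set and one that shrinks it, and its proof checks the single invariant (I).

The ingredients are old. Step 3(a) is Angluin's *Reduce*, which is also the minimization used to learn monotone DNF formulas [2, 9]. The growth of $T$ is ordinary forward chaining. Trying each consequent for a fixed set of antecedents, and finding incorrect clauses with an assignment that satisfies the target, both occur in [1, Appendix A]. The simplification lies in running the forward chaining on the target and recording everything, so that the missing clause never has to be identified.

Angluin, Frazier and Pitt [4] learn Horn sentences from membership and equivalence queries, and Frazier and Pitt [8] learn them from entailment. Arias and Balcázar [5] simplify the analysis of [4], and Arias, Balcázar and Tîrnăucă [6] treat closure queries. These algorithms solve a harder problem, since they have no *one step* reply. They keep an ordered list of examples, refine it by intersections, and need an invariant on pairs of entries to bound its length. None of that is needed here. Arimura [7] uses hints for first-order sentences, together with saturation and least general generalization.

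The closest earlier work is Angluin's sequel [3], which learns Horn sentences from requests that return no hint variable. We therefore claim no priority for the fact that the hint variables and acyclicity can be dispensed with. We know that report only at second hand, through [4]. We have not been able to compare its proof with ours, and cannot exclude an overlap.
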